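# Analysis of variance in $L^p$ and Orlicz spaces? The threshold $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\in\,]1,+\infty[$, and let $f_n$ be the $p$-regression function of a response $Y\in L^p$ on its first $n$ covariates. We prove that the equivalence
$$\mathsf E|Y-f_0|^p\asymp \mathsf E|Y-f_N|^p+\mathsf E\Big(\sum_{n=1}^N|f_n-f_{n-1}|^2\Big)^{p/2}$$
holds with constants depending only on $p$ if and only if $p<4$. The inequality $\lesssim$ holds for every $p$. The $\rho$-variation of $(f_n)$ satisfies a uniform $L^p$ bound if and only if $\rho>\max\{2,p/2\}$. These results are proved for all Young functions $\Phi$ for which $t\Phi''(t)/\Phi'(t)$ is bounded above and away from zero, with the upper index of $\Phi$ in place of $p$.

## 1. Classical regression with a growing set of covariates

On a probability space $(\Omega,\mathfrak A,\mathsf P)$, consider a real response $Y$ and covariates $X_1,X_2,\dots$, and set $\mathfrak A_n=\sigma(X_1,\dots,X_n)$. When $Y\in L^2$, the $\mathfrak A_n$-measurable minimizer $f_n$ of the $L^2$-risk is an orthogonal projection. Pythagoras' theorem then splits the initial risk into a residual and the contributions of the successive covariates:
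$$\mathsf E|Y-f_0|^2=\mathsf E|Y-f_N|^2+\mathsf E\sum_{n=1}^N|f_n-f_{n-1}|^2. \tag{1}$$

Salzo [10] studies the minimizer of the $L^p$-risk, the *$p$-regression function*, and derives Pythagorean inequalities for it from those of Xu and Roach [12]. If $f_n$ now denotes the $p$-regression function given $\mathfrak A_n$, summing his lower bound on the excess risk gives
$$\sum_n\|f_n-f_{n-1}\|_p^{t}\le C_p\|Y-f_0\|_p^{t},\qquad t=\max\{2,p\}. \tag{2}$$
His opposite bound has exponent $\min\{2,p\}$, so the two do not match when $p\ne2$.

**Question.** Does (1) survive for $p$-regression in the form
$$\mathsf E|Y-f_0|^p\asymp \mathsf E|Y-f_N|^p+\mathsf E\Big(\sum_{n=1}^N|f_n-f_{n-1}|^2\Big)^{p/2}, \tag{3}$$
with constants depending only on $p$?

For conditional expectations, (3) follows from Burkholder's theorem [2] for every $p\in\,]1,+\infty[$. However, $p$-regression is nonlinear and has no tower property, and $(f_n)$ is not a martingale in general. We obtain the following answer for $p\in\,]1,+\infty[$.

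- The inequality $\lesssim$ in (3) always holds. The inequality $\gtrsim$ holds **if and only if $p<4$**.
- For $p\ge4$, there are $Y\in L^p$ and binary covariates such that $\sum_n|f_n-f_{n-1}|^{p/2}=+\infty$ with positive probability. For $r\ge p$, the square function is bounded in $L^r$ exactly when $r>2p-4$.
- The $\rho$-variation of $(f_n)$ is bounded in $L^p$ by a constant times $\|Y-f_0\|_p$ exactly when $\rho>\max\{2,p/2\}$.

Section 7 gives these statements for a class of Orlicz risks.

The closest earlier work concerns convergence and maximal functions. Andô and Amemiya [1] proved that $(f_n)$ converges almost surely. Landers and Rogge [6] studied best approximants in Orlicz spaces, and maximal inequalities for them are in Mazzone and Zó [8]. Cheng and Ross [4] applied Pythagorean inequalities to linear prediction. For martingales, the variation inequality is due to Lépingle [7]. We know of no earlier pointwise square function or variation estimate for $p$-regression beyond what follows from (2).

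## 2. Two martingale inequalities

From now on $(\mathfrak A_n)_{0\le n\le N}$ is an arbitrary finite filtration, and $\mathsf E_n$, $\mathsf P_n$ denote conditioning on $\mathfrak A_n$. Stopping times take values in $\{0,\dots,N\}\cup\{\infty\}$, and $\min\varnothing=\infty$. We use two classical facts.

**Theorem (Doob).** *If $G\ge0$ is a random variable, $\tau$ is a stopping time and $K>0$, then*
$$K\,\mathsf P\Big[\tau<\infty,\ \max_{\tau\le n\le N}\mathsf E_nG>K\Big]\le \mathsf E[G;\tau<\infty].$$

**Theorem (Burkholder [2]).** *Let $k\in\,]1,+\infty[$, let $(M_n)$ be a martingale, and let $v_n$ be $\mathfrak A_{n-1}$-measurable with $|v_n|\le1$. Then*
$$\Big\|\sum_{n=1}^Nv_n(M_n-M_{n-1})\Big\|_k\le C_k\|M_N\|_k.$$

## 3. $\Phi$-risk

Throughout, $\Phi\colon\mathbb R\to\mathbb R_+$ is even, convex and of class $C^1$, with $\Phi(0)=0$. We assume that $\psi=\Phi'$ is positive and of class $C^1$ on $]0,+\infty[$, and that for some $0<s_0\le1\le s_1<+\infty$,
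$$(\forall t>0)\qquad s_0\le \frac{t\psi'(t)}{\psi(t)}\le s_1. \tag{4}$$
The response satisfies $\mathsf E\Phi(Y)<+\infty$, and the *$\Phi$-risk* is $R(f)=\mathsf E\Phi(Y-f)$. The *upper index* of $\Phi$ is
$$\beta=\inf\Big\{q\ \Big|\ \sup_{t>0,\ \lambda\ge1}\frac{\Phi(\lambda t)}{\lambda^q\Phi(t)}<+\infty\Big\}.$$

**Example.** For $p>1$, the functions $|t|^p$ and $|t|^p\log(e+|t|)$ satisfy (4) and have $\beta=p$. So does $|t|^{p_0}+|t|^p$ when $1<p_0\le p$.

Constants implicit in $\lesssim$ and $\asymp$ depend only on $\Phi$ and on fixed exponents. They never depend on $Y$, the probability space, the filtration or $N$. By (4), for $t>0$ and $\lambda\ge1$,
$$\lambda^{s_0}\psi(t)\le\psi(\lambda t)\le\lambda^{s_1}\psi(t),\qquad \Phi(t)\le t\psi(t)\le(1+s_1)\Phi(t). \tag{5}$$
We use these bounds freely. Set
$$w(t)=\psi(t)/t\quad(t>0),\qquad \Phi_b(t)=|t|^b\Phi(t)\quad(b\ge0).$$
The parameter $b$ will measure additional integrability of $Y$. The main case is $b=0$.

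To *rescale by $t>0$* is to replace $Y$ by $Y/t$ and $\Phi$ by $\Phi(t\,\cdot)/(t\psi(t))$. Afterwards $\psi(1)=1$, while $s_0$, $s_1$ and the suprema defining $\beta$ are unchanged.

The next estimates are standard; see for instance [5].

**Lemma 1.** *For all real $x\ne y$,*
$$\frac{\psi(x)-\psi(y)}{x-y}\asymp w(|x|+|y|),\qquad \Phi(x)-\Phi(y)-\psi(y)(x-y)\gtrsim (x-y)^2\,w(|x|+|y|).$$
*The constants depend only on $s_0$ and $s_1$.*

*Proof.* For the first estimate, assume by symmetry that $x\ge|y|$. If $y\ge x/2$, use the mean value theorem and (4). Otherwise $x-y\asymp x$, and $\psi(x)-\psi(y)\asymp\psi(x)$ by (5).

The left side of the second estimate equals $\int_0^1(\psi(z_\theta)-\psi(y))(x-y)\,d\theta$, where $z_\theta=y+\theta(x-y)$. The integrand is nonnegative, and $|z_\theta|+|y|\asymp|x|+|y|$ for $\theta\ge1/2$. Apply the first estimate. ∎

## 4. The $\Phi$-regression function

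We compute conditional expectations using regular conditional laws of $Y$. Almost surely, $a\mapsto\mathsf E_n\Phi(Y-a)$ is finite, strictly convex and coercive. Its derivative is $-M_n(a)$, where
$$M_n(a)=\mathsf E_n\psi(Y-a).$$
Its minimizer $f_n$ is the *$\Phi$-regression function* given $\mathfrak A_n$. Thus $(M_n(a))_n$ is a martingale for each $a$, and
$$\operatorname{sign}M_n(a)=\operatorname{sign}(f_n-a). \tag{6}$$

We call $(f_n)$ a *regression sequence*. Set $d_n=f_n-f_{n-1}$ and, for $\rho\ge1$,
$$S_\rho=\Big(\sum_{n=1}^N|d_n|^\rho\Big)^{1/\rho},\qquad V_\rho=\max_{0\le n_0<\dots<n_l\le N}\Big(\sum_{j=1}^l|f_{n_j}-f_{n_{j-1}}|^\rho\Big)^{1/\rho}.$$

Since $f_n$ depends only on the conditional law of $Y$, the following operations preserve regression sequences:

- subtracting $f_0$ from $Y$ and from every $f_n$;
- sampling the sequence and the filtration at finite stopping times $\tau_0\le\tau_1\le\cdots$;
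- conditioning $\mathsf P$ on an event of positive probability in the initial $\sigma$-algebra.

Given $\kappa\ge0$, set
$$\xi(t)=t^\kappa\psi(t)\quad(t\ge0),\qquad Z_n=\max_{j\le n}\mathsf E_j\xi(|Y|),\qquad Y_n^*=\xi^{-1}(Z_n). \tag{7}$$
We need a maximal inequality of the kind studied in [8].

**Lemma 2.** *The following hold.*

1. *$\xi(|f_n|)\lesssim\mathsf E_n\xi(|Y|)$. Consequently $\max_{j\le n}|f_j|\lesssim Y_n^*$.*
2. *If $b\ge0$ and $\kappa<1+b$, then $\mathsf E\Phi_b(Y_N^*)\lesssim\mathsf E\Phi_b(Y)$.*

*Proof.* 1. For $a>0$ we have $\psi(y-a)\le2\psi(|y|)-\psi(a/2)$, as one sees by distinguishing $|y|\le a/2$ from $|y|>a/2$. Since $M_n(f_n)=0$, this and its mirror image give $\psi(|f_n|)\le C\,\mathsf E_n\psi(|Y|)$. When $f_n\ne0$ and $0<\varepsilon<1$,
$$\psi(|Y|)\le\varepsilon^{s_0}\psi(|f_n|)+(\varepsilon|f_n|)^{-\kappa}\xi(|Y|).$$
Choose $\varepsilon$ with $C\varepsilon^{s_0}\le1/2$ and absorb the first term.

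2. We have $\xi(|Y|)\le\xi(\lambda)+\xi(|Y|)1_{[|Y|>\lambda]}$ and $\xi(2\lambda)-\xi(\lambda)\gtrsim\xi(\lambda)$. Doob's inequality therefore gives
$$\xi(\lambda)\,\mathsf P[Y_N^*>2\lambda]\lesssim\mathsf E[\xi(|Y|);|Y|>\lambda].$$
Multiply by $\lambda^{b-\kappa}$ and integrate, using $\Phi_b'(\lambda)\asymp\lambda^b\psi(\lambda)$. ∎

## 5. Local Pythagorean inequalities

On $[d_n\ne0]$, set
$$D_n=|Y-f_n|+|Y-f_{n-1}|\ge|d_n|,\qquad W_n=\mathsf E_nw(D_n)\in\,]0,+\infty[.$$
The variable $W_n$ measures the curvature of the conditional risk between $f_{n-1}$ and $f_n$. In all sums and sets involving $W_n$, indices with $d_n=0$ are omitted.

The first step is a Pythagorean inequality for the increments that occur inside a window. Its right side carries the width of the window as a factor.

**Lemma 3.** *Let $\tau$ be a stopping time, let $H>0$, and let $c=0$ or $c=f_\tau$. Then*
$$\mathsf E\sum_{n>\tau}d_n^2\,W_n\,1_{[|f_{n-1}-c|\vee|f_n-c|\le H]}\lesssim H\Big(\mathsf E[\psi(|Y-c|);\tau<\infty]+\psi(H)\Big).$$

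*Proof.* For $n\ge\tau$, let $g_n$ be the point of $[c-H,c+H]$ nearest to $f_n$. On $[\tau<n]$, (6) gives $M_n(g_n)(g_n-g_{n-1})\ge0$. By Lemma 1, the variable
$$\mathsf E_n\big[\Phi(Y-g_{n-1})-\Phi(Y-g_n)\big]$$
is therefore nonnegative, and it is $\gtrsim d_n^2W_n$ when both $f_{n-1}$ and $f_n$ lie in the window. Multiply by $1_{[\tau<n]}$, take expectations and sum over $n$. The sum telescopes, and on $[\tau<\infty]$
$$\Phi(Y-g_\tau)-\Phi(Y-g_N)\le2H\,\psi(|Y-c|+H).\qquad∎$$

We now remove the weight $W_n$. If $W_n$ is small, the conditional law of $Y$ is concentrated on a short interval, and by Doob's inequality it is unlikely to move away later. All increments with a given small curvature therefore lie in one short window, where Lemma 3 applies.

**Proposition 4.** *Let $\rho\ge2$ and $\kappa>0$ satisfy*
$$\beta<2+(1+\kappa)(\rho-1), \tag{8}$$
*and define $\xi$ by (7). There is $\alpha>0$ such that, for all $t,\lambda>0$ and every regression sequence,*
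$$\mathsf E\xi(|Y|)\le\xi(t)\quad\Longrightarrow\quad\mathsf P[S_\rho>\lambda t]\lesssim\lambda^{-\alpha}.$$
*If $\rho>2$, the same holds with $V_\rho$ in place of $S_\rho$.*

*Proof.* After rescaling, $t=1$ and $\psi(1)=w(1)=\xi(1)=1$. The constants below depend on $\Phi$ only through quantities that rescaling preserves. It suffices to treat large $\lambda$.

Set $\theta=1/(1+\kappa)$. By (8), we can choose $q>\max\{\beta,2\}$, and then $\eta>0$, so that
$$2\eta\le1-\theta,\qquad (1-\eta)\frac{\rho-1}{q-2}\ge\theta+2\eta. \tag{9}$$
Since $q>\beta$, we have $w(u)\gtrsim u^{q-2}$ for $u\in\,]0,1]$.

For $\varepsilon\in\,]0,1[$, define
$$\mathcal N_\varepsilon=\{n\mid \varepsilon/2<W_n\le\varepsilon,\ Z_n\le\varepsilon^{-\eta}\},\qquad H=\sup\{u\in\,]0,1]\mid w(u)\le\varepsilon^{1-\eta}\},$$
with $\sup\varnothing=0$. If $H>0$, then $w(H)\le\varepsilon^{1-\eta}$ by continuity. Hence in all cases
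$$H\lesssim\varepsilon^{(1-\eta)/(q-2)},\qquad\psi(H)\le\varepsilon^{1-\eta}. \tag{10}$$

*Step 1: small curvature forces concentration.* Work on the event $[n\in\mathcal N_\varepsilon]\in\mathfrak A_n$. Lemma 2 gives $\mathsf E_n\xi(D_n)\lesssim Z_n\le\varepsilon^{-\eta}$. Comparing $u$ with $\varepsilon^{-\theta}$ shows that
$$(\forall u>0)\qquad\psi(u)\le\varepsilon^{-\theta}w(u)+\varepsilon^{1-\theta}\xi(u).$$
Consequently
$$\mathsf E_n\psi(D_n)\lesssim\varepsilon^{1-\theta-\eta}. \tag{11}$$
By the definition of $H$, we also have $1_{[u>H]}\le\varepsilon^{\eta-1}w(u)+\psi(u)$ for $u>0$. Thus (9) and (11) give
$$\mathsf P_n[D_n>H]\le C\varepsilon^\eta. \tag{12}$$
From now on $\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ and $C\varepsilon_0^\eta<1/2$. Since $D_n\ge|d_n|$, (12) implies $|d_n|\le H$ for $n\in\mathcal N_\varepsilon$. In particular, $\mathcal N_\varepsilon$ is empty if $H=0$.

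*Step 2: one window contains all these increments.* The variable $\tau=\min\mathcal N_\varepsilon$ is a stopping time. By (12), the event $A=[\tau<\infty,\ |Y-f_\tau|>H]$ has probability at most $C\varepsilon^\eta$. By Doob's inequality, the event
$$\Omega_\varepsilon=\big[\max_n\mathsf P_n(A)\le1/2\big]$$
has probability at least $1-2C\varepsilon^\eta$.

On $\Omega_\varepsilon$, for each $n\in\mathcal N_\varepsilon$, the inequalities $|Y-f_\tau|\le H$ and $D_n\le H$ hold simultaneously with positive $\mathsf P_n$-probability. The variables $f_\tau$, $f_{n-1}$ and $f_n$ are known at time $n$, so
$$|f_{n-1}-f_\tau|\vee|f_n-f_\tau|\le2H.$$

If $H>0$, apply Lemma 3 with centre $f_\tau$ and half-width $2H$, and bound the term $n=\tau$ by $H^\rho$. Using (9)–(11), we obtain
$$\mathsf E\Big[\sum_{n\in\mathcal N_\varepsilon}|d_n|^\rho;\ \Omega_\varepsilon\Big]\lesssim H^\rho+\frac{H^{\rho-2}}{\varepsilon}\,H\big(\varepsilon^{1-\theta-\eta}+\psi(H)\big)\lesssim H^{\rho-1}\varepsilon^{-\theta-\eta}\lesssim\varepsilon^\eta. \tag{13}$$
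If $H=0$, the left side vanishes.

*Step 3: summing over the curvatures.* Let $\delta\le\varepsilon_0$, and set
$$\Omega'=[Z_N\le\delta^{-\eta}]\cap\bigcap_{j\ge0}\Omega_{2^{-j}\delta}.$$
By Doob's inequality and Step 2, $\mathsf P(\Omega\setminus\Omega')\lesssim\delta^\eta$.

On $\Omega'$, every index with $W_n\le\delta$ belongs to some $\mathcal N_{2^{-j}\delta}$. By (13), these indices contribute $\lesssim1$ to $\mathsf E[S_\rho^\rho;\Omega']$.

On $\Omega'$ we also have $\max_n|f_n|\le K:=C'\delta^{-\eta/s_0}$ for a constant $C'\ge1$, by Lemma 2. Apply Lemma 3 with starting time $0$, centre $0$ and half-width $K$. Since $\mathsf E\psi(|Y|)\le2$, the indices with $W_n>\delta$ contribute $\lesssim\delta^{-1}K^{\rho-1+s_1}$. Hence, for a fixed $\gamma>0$,
$$\mathsf P[S_\rho>\lambda]\lesssim\delta^\eta+\delta^{-\gamma}\lambda^{-\rho}.$$
The choice $\delta=\lambda^{-1/\gamma}$ proves the first assertion.

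*Step 4: variation.* We use the usual jump-counting argument [7, 9]. Let $\rho>2$, and choose $\sigma\in[2,\rho[$ so that (8) holds with $\sigma$ in place of $\rho$. For $h>0$, define
$$\tau_0=0,\qquad\tau_{l+1}=N\wedge\min\{n>\tau_l\mid |f_n-f_{\tau_l}|\ge h/2\}.$$
Let $T(h)$ be the value of $S_\sigma$ for the regression sequence $(f_{\tau_l})_{0\le l\le N}$.

If $n<n'$ and $|f_{n'}-f_n|\ge h$, then $]n,n']$ contains some $\tau_l$ with $|f_{\tau_l}-f_{\tau_{l-1}}|\ge h/2$. Any subsequence of $(f_n)$ therefore has at most $(2T(h)/h)^\sigma$ increments of size at least $h$.

Set $h_j=2^{-j}\lambda$. By the first assertion, Lemma 2 and a union bound, there is $\alpha>0$ such that, outside an event of probability $\lesssim\lambda^{-\alpha}$,
$$\max_n|f_n|\le\lambda,\qquad(\forall j\ge0)\quad T(h_j)\le\lambda\,2^{j(\rho-\sigma)/(2\sigma)}.$$
When these bounds hold,
$$V_\rho^\rho\le\sum_{j\ge0}(2h_j)^\rho\big(2T(h_j)/h_j\big)^\sigma\lesssim\lambda^\rho\sum_{j\ge0}2^{-j(\rho-\sigma)/2}\lesssim\lambda^\rho.\qquad∎$$

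## 6. An example with binary covariates

In the following construction the covariates come in pairs. The first reveals the sign of a possible rare, large response. The second reveals whether that response occurs.

**Proposition 5.** *Let $\rho\ge2$ and $b\ge0$, set $q=2\rho+b(\rho-1)$, and suppose that $\beta\ge q$. Then the following hold.*

1. *The ratio $\mathsf E\Phi_b(S_\rho)/\mathsf E\Phi_b(Y)$ is unbounded over regression sequences with $f_0=0$ generated by finitely many binary covariates.*
2. *If $\Phi(t)=|t|^p/p$, there are $Y\in L^{p+b}$ and an infinite sequence of binary covariates such that $\mathsf P[\sum_n|d_n|^\rho=+\infty]\ge1/2$.*

*Proof.* 1. We first claim that, for every $\Lambda\ge2$, there is $t>0$ with
$$(\forall x\in[1/\Lambda,1])\qquad\Phi(xt)\le2x^q\Phi(t). \tag{14}$$
Suppose not, and put $\varepsilon=\log2/\log\Lambda$. Every $t$ then admits some $x\in[1/\Lambda,1]$ with
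$$\Phi(xt)>2x^q\Phi(t)\ge x^{q-\varepsilon}\Phi(t).$$
Necessarily $x<2^{-1/q}$. Iteration gives $t=t_0>t_1>\cdots\to0$ with $t_{l+1}\ge t_l/\Lambda$ and $\Phi(t_l)\ge(t_l/t)^{q-\varepsilon}\Phi(t)$. By monotonicity, $\Phi(u)\ge(u/(\Lambda t))^{q-\varepsilon}\Phi(t)$ whenever $0<u\le t$. Thus $\beta\le q-\varepsilon$, a contradiction.

Let $m$ be a large integer, and set
$$I=\{m,\dots,m^2\},\qquad h_i=(i\log m)^{-1/\rho}\quad(i\in I).$$
Then $\sum_{i\in I}h_i^\rho\ge1$. Apply (14) with $\Lambda=1/h_{m^2}$ and rescale by the resulting $t$. This does not affect the ratio in the statement. We now have $\psi(1)=1$ and
$$(\forall i\in I)\qquad\psi(h_i)\le C_0h_i^{q-1},\qquad C_0=2(1+s_1).$$

For constants $A,B\ge1$, to be chosen independently of $m$, set
$$T_i=A\,i\,h_i,\qquad\pi_i=\frac{Bh_i^{q-1}}{\psi(T_i)}.$$
The sequence $(T_i)$ is increasing, and $T_i\ge\max\{1,2h_i\}$. Since $q+b=(2+b)\rho$,
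$$\sum_{i\in I}\pi_i\le\sum_{i\in I}\pi_iT_i^{1+b}\psi(T_i)=A^{1+b}B\sum_{i\in I}i^{1+b}h_i^{(2+b)\rho}\le\frac{2A^{1+b}B}{\log m}. \tag{15}$$

For large $m$, we may therefore take a random index $J\in I\cup\{\infty\}$ with $\mathsf P[J=i]=\pi_i$ and $\mathsf P[J=\infty]\ge1/2$. Let $(e_i)$ be independent symmetric signs, independent of $J$. Set $Y=e_JT_J$ if $J<\infty$, and $Y=0$ otherwise. Starting from the trivial $\sigma$-algebra, reveal the covariates in the order
$$e_m,\ 1_{[J=m]},\ e_{m+1},\ 1_{[J=m+1]},\ \dots$$
Then $f_0=0$, and $\mathsf E\Phi_b(Y)\to0$ as $m\to+\infty$, by (15).

Consider the event $[J=\infty]$. Just before $e_i$ is revealed, the conditional law of $Y$ is symmetric, so the regression function is $0$. Let $n$ be the time at which $e_i$ is revealed, and suppose by symmetry that $e_i=1$. Then
$$\mathsf P[J\ge i]\,M_n(h_i)=\pi_i\psi(T_i-h_i)-\mathsf P[J=\infty]\,\psi(h_i)-\frac12\sum_{j>i}\pi_j\big(\psi(T_j+h_i)-\psi(T_j-h_i)\big).$$

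The first term is at least $2^{-s_1}Bh_i^{q-1}$, and the second has absolute value at most $C_0h_i^{q-1}$. Since $q-2\ge\rho$, we have $h_j^{q-2}\le h_i^{q-2}\,i/j$ for $j>i$. By Lemma 1, the last term has absolute value at most
$$C_1h_i\sum_{j>i}\pi_jw(T_j)=C_1\frac BA\,h_i\sum_{j>i}\frac{h_j^{q-2}}{j}\le C_1\frac BA\,h_i^{q-1},$$
where $C_1$ depends only on $s_0$ and $s_1$.

Choose $B=2^{s_1}(C_0+2)$ and $A=\max\{1,C_1B\}$. Then $M_n(h_i)>0$, so $|d_n|>h_i$ by (6). Thus $S_\rho\ge1$ on $[J=\infty]$, and
$$\mathsf E\Phi_b(S_\rho)\ge\frac{\Phi(1)}2\ge\frac1{2(1+s_1)}.$$
This proves the first assertion.

2. Here $\psi(h)\le h^{q-1}$ for all $h\in\,]0,1]$, so no rescaling is needed. Repeat the construction with
$$I=\{m,m+1,\dots\},\qquad h_i=(i\log i)^{-1/\rho}.$$
For large $m$, (15) and the inequalities used for $T_i$ and $h_j/h_i$ remain valid. Hence $Y\in L^{p+b}$, while on $[J=\infty]$
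$$\sum_n|d_n|^\rho\ge\sum_{i\ge m}\frac1{i\log i}=+\infty.\qquad∎$$

## 7. The problem of decomposing the risk

An inequality is said to hold *uniformly* if it holds for all regression sequences with one constant.

**Theorem 6 (Increments and variation).** *Suppose that $\Phi$ satisfies the assumptions of Section 3. Let $b\ge0$ and $\rho\in[1,+\infty[$. Then the following hold.*

1. *The inequality $\mathsf E\Phi_b(S_\rho)\lesssim\mathsf E\Phi_b(Y-f_0)$ holds uniformly if and only if $\rho\ge2$ and $\beta<2\rho+b(\rho-1)$.*
2. *The inequality $\mathsf E\Phi_b(V_\rho)\lesssim\mathsf E\Phi_b(Y-f_0)$ holds uniformly if and only if $\rho>2$ and $\beta<2\rho+b(\rho-1)$.*

*Proof. Sufficiency.* We combine Proposition 4 with the good-$\lambda$ method of Burkholder and Gundy [3]. Assume that $f_0=0$ and $\mathsf E\Phi_b(Y)<+\infty$. Choose $\kappa\in\,]0,1+b[$ satisfying (8). Let $U_n$ be the functional under consideration, $S_\rho$ or $V_\rho$, evaluated on $(f_0,\dots,f_n)$. Lemma 2 shows that $\mathsf E\Phi_b(U_N)<+\infty$.

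For $\lambda,\delta>0$, set
$$\tau=\min\{n\mid U_n>\lambda\},\qquad A=[\tau<\infty,\ Y^*_\tau\le\delta\lambda].$$
Let $U'$ be the same functional evaluated on $(f_{(\tau+l)\wedge N})_{0\le l\le N}$. At most one increment of a subsequence passes from a time before $\tau$ to a time at or after $\tau$. Hence, on $[\tau<\infty]$,
$$U_N\le U_{\tau-1}+2\max_n|f_n|+U'\le\lambda+CY_N^*+U'.$$
If $C\delta\le1$, it follows that
$$[U_N>3\lambda,\ Y_N^*\le\delta\lambda]\subset A\cap[U'>\lambda].$$

If $\mathsf P(A)>0$, the shifted sequence is a regression sequence under $\mathsf P(\cdot\mid A)$, and $\mathsf E[\xi(|Y|)\mid A]\le\xi(\delta\lambda)$. Since $A\subset[U_N>\lambda]$, Proposition 4 gives
$$\mathsf P[U_N>3\lambda]\le\mathsf P[Y_N^*>\delta\lambda]+C'\delta^\alpha\,\mathsf P[U_N>\lambda].$$
Integrating against $\Phi_b'(\lambda)\,d\lambda$, we get
$$\mathsf E\Phi_b(U_N/3)\le\mathsf E\Phi_b(Y_N^*/\delta)+C'\delta^\alpha\,\mathsf E\Phi_b(U_N).$$
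For small $\delta$, the last term is absorbed by the left side. Lemma 2 completes the proof of sufficiency.

*Necessity.* Since $S_\rho\le V_\rho$, Proposition 5 rules out both inequalities when $\rho\ge2$ and $\beta\ge2\rho+b(\rho-1)$.

For the remaining cases, let $(B_t)$ be a standard Brownian motion stopped on reaching $\pm1$, and let $Y=B_\infty$. The regression function at time $t$ is $g^{-1}(B_t)$, where
$$g(a)=\frac{\psi(1+a)-\psi(1-a)}{\psi(1+a)+\psi(1-a)}.$$
The map $g$ is an increasing bijection of $[-1,1]$ and is of class $C^1$ in the interior. Hence $|g^{-1}(x)-g^{-1}(y)|\gtrsim|x-y|$ for $x,y\in[-1/2,1/2]$.

With positive probability, $|B_t|\le1/2$ throughout $[0,1]$. Almost surely, Brownian motion has infinite $2$-variation on $[0,1]$ (see [11]), and its dyadic sums of order $\rho<2$ tend to infinity. Sampling on finer and finer dyadic grids therefore disproves the first inequality for $\rho<2$ and the second for $\rho\le2$. ∎

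**Theorem 7 (Decomposition of the risk).** *Suppose that $\Phi$ satisfies the assumptions of Section 3. Then*
$$R(f_0)\lesssim R(f_N)+\mathsf E\Phi(S_2)$$
*holds uniformly. The reverse inequality holds uniformly if and only if $\beta<4$.*

*Proof.* Since $R(f_N)\le R(f_0)$, the last assertion is Theorem 6 with $b=0$ and $\rho=2$.

For the first assertion, append $\mathfrak A$ to the filtration. This adds the single increment $Y-f_N$. We may therefore assume that $f_0=0$ and $f_N=Y$, and it suffices to prove
$$R_0:=\mathsf E\Phi(Y)\lesssim\mathsf E\Phi(S),\qquad S=S_2.$$
Assume $R_0>0$, and set $F=\max_n|f_n|\ge|Y|$. By Lemma 2, $\mathsf E[F\psi(F)]\lesssim R_0$.

Let $I_n$ be the open interval with endpoints $f_{n-1}$ and $f_n$. We compare two discrete local times,
$$\ell(a)=\sum_n|M_n(a)|\,1_{I_n}(a),\qquad L(a)=\sum_n|f_n-a|\,1_{I_n}(a).$$
By (6),
$$\int_{I_n}|M_n(a)|\,da=\mathsf E_n\big[\Phi(Y-f_{n-1})-\Phi(Y-f_n)\big].$$
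Hence
$$\mathsf E\int\ell(a)\,da=R_0,\qquad\int L(a)\,da=\frac{S^2}2. \tag{16}$$

Set $\tau_a=\min\{n\mid|f_n|>|a|\}$. Then $[\tau_a<\infty]=[F>|a|]$, and $a\in I_n$ implies $n\ge\tau_a$. On $\Omega\times(\mathbb R\setminus\{0\})$, define
$$d\nu=\psi(|a|)\,1_{[|a|<F]}\,d\mathsf P\,da,\qquad Q=\frac{\ell(a)}{\psi(|a|)}.$$
The total mass of $\nu$ is $2\mathsf E\Phi(F)\lesssim R_0$, and $\int Q\,d\nu=R_0$.

*Step 1: $Q$ is bounded below on a set of substantial measure.* Let $a$ be a point that is not an atom of the law of any $f_n$. This excludes only countably many points. Write $M_n=M_n(a)$ and $\tau=\tau_a$. By (6), the discrete Tanaka formula on $[\tau<\infty]$ reads
$$2\sum_{n>\tau}|M_n|\,1_{I_n}(a)=|M_N|-|M_\tau|-\sum_{n>\tau}\operatorname{sign}(M_{n-1})(M_n-M_{n-1}).$$
The remaining term of $\ell(a)$ is at most $|M_\tau|$.

Take $k=1+1/(2s_1)$. Apply Burkholder's inequality to the martingale $M_n-M_{n\wedge\tau}$, and Jensen's inequality to $M_\tau$. This gives
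$$\mathsf E\,\ell(a)^k\lesssim\mathsf E\big[|M_N|^k;\tau<\infty\big]\lesssim\mathsf E\big[\psi(F)^k;F>|a|\big].$$
By (5), $\psi(|a|)^{1-k}\le\psi(F)^{1-k}(F/|a|)^{1/2}$ for $0<|a|<F$. Therefore
$$\int Q^k\,d\nu\lesssim\mathsf E\Big[\psi(F)^k\int_{-F}^F\psi(|a|)^{1-k}\,da\Big]\lesssim\mathsf E[F\psi(F)]\lesssim R_0.$$

For $c>0$, Hölder's inequality now gives
$$R_0=\int Q\,d\nu\le CcR_0+CR_0^{1/k}\,\nu[Q>c]^{1-1/k}.$$
Thus there is a constant $c_1>0$ with
$$\nu[Q>c_1]\ge c_1R_0. \tag{17}$$

*Step 2: comparison of the local times.* For $a\ne0$, set
$$G(a)=1+\Big(\frac{|a|}{|Y-a|}\Big)^{1-s_0}+\frac{\psi(|Y|)}{\psi(|a|)},$$
and, on $[\tau_a<\infty]$, set $G^*(a)=\max_{n\ge\tau_a}\mathsf E_nG(a)$.

If $u>0$ and $u\ge|Y-a|$, distinguishing $u\le|a|$ from $u>|a|$ shows that
$$w(u)\le w(|a|)\bigg(\Big(\frac{|a|}{|Y-a|}\Big)^{1-s_0}+\frac{\psi(u)}{\psi(|a|)}\bigg).$$
Take $u=|Y-a|+|Y-f_n|$. Lemma 1, together with Lemma 2 for $\kappa=0$, gives for $a\in I_n$
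$$|M_n(a)|=|M_n(a)-M_n(f_n)|\lesssim|f_n-a|\,w(|a|)\,\mathsf E_nG(a).$$
Consequently
$$Q\lesssim G^*(a)\,\frac{L(a)}{|a|}\qquad\nu\text{-almost everywhere}. \tag{18}$$

Since $|Y|\le F$ and $\int_{-F}^F|Y-a|^{s_0-1}\,da\lesssim F^{s_0}$, we have
$$\int G\,d\nu\lesssim\mathsf E[F\psi(F)]\lesssim R_0.$$
Apply Doob's inequality from time $\tau_a$ and integrate against $\psi(|a|)\,da$. This gives $\nu[G^*>K]\lesssim R_0/K$. For a sufficiently large constant $K$, (17) and (18) then yield a constant $c_2>0$ such that
$$\nu\big[L(a)\ge c_2|a|\big]\ge c_1R_0/2. \tag{19}$$

*Step 3: conclusion.* Split the set $\{a\mid L(a)\ge c_2|a|\}$ according to whether $|a|\le S$. By (16), its Lebesgue measure is at most $2S+S/(2c_2)$. Hence (19) gives, for every $\varepsilon>0$,
$$R_0\lesssim\mathsf E[S\psi(F)]\le\varepsilon\,\mathsf E[F\psi(F)]+\mathsf E[S\psi(S/\varepsilon)].$$
For a small fixed $\varepsilon$, the first term is absorbed by the left side, and the second is $\lesssim\mathsf E\Phi(S)$. ∎

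**Corollary 8 ($p$-regression).** *Let $1<p\le r<+\infty$ and $\rho\in[1,+\infty[$, and consider $p$-regression sequences of responses $Y\in L^r$. Then the following hold.*

1. *The inequality $\lesssim$ in (3) holds uniformly. The equivalence (3) holds uniformly if and only if $p<4$.*
2. *The inequality $\|S_2\|_r\lesssim\|Y-f_0\|_r$ holds uniformly if and only if $r>2p-4$.*
3. *The inequality $\|V_\rho\|_r\lesssim\|Y-f_0\|_r$ holds uniformly if and only if*
$$\rho>2\qquad\text{and}\qquad\frac1\rho+\frac{p-2}{r}<1.$$
*For $r=p$, this condition is $\rho>\max\{2,p/2\}$.*
4. *If $p\ge4$, there are $Y\in L^p$ and an infinite sequence of binary covariates for which $\sum_n|f_n-f_{n-1}|^{p/2}$, and hence also $\sum_n|f_n-f_{n-1}|^2$, diverges with probability at least $1/2$.*

*Proof.* Take $\Phi(t)=|t|^p/p$, so that $\beta=p$. The first assertion is Theorem 7. The second and third are Theorem 6 with $b=r-p$. The fourth is Proposition 5 with $b=0$ and $\rho=p/2$. ∎

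The bounds on $S_\rho$ and $V_\rho$ do not depend on $N$, so they extend to infinite filtrations by monotone convergence. In particular, if $Y\in L^p$ and $\rho>\max\{2,p/2\}$, any subsequence of $(f_n)$ has at most $(V_\rho/h)^\rho$ increments of size at least $h$, and $V_\rho\in L^p$. This is a quantitative form of the Andô–Amemiya theorem.
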